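# Reliable Active Apprenticeship Learning under Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliable apprentice may query an expert at any time, and must take the expert's action whenever it does not query. Hanneke, Yang, Wang, and Song (2025) showed that in the worst-case environment, the optimal number of queries is the eluder dimension of the policy class. That dimension is infinite even for thresholds. We determine the optimal query complexity for *every* class of two-action policies under *every* dynamics, up to a factor depending only on the class. There are three possibilities. If the eluder dimension is finite, the complexity is bounded. If the star number is infinite, it is the expected number of distinct states visited. In all other cases it is, up to that factor, the largest expected number of *records* of a real function along the trajectory. The factor is $2^{O(\mathfrak s\log \mathfrak s)}$ for star number $\mathfrak s$, and $2^{\Omega(\mathfrak s)}$ is necessary. We then prove sharp bounds on records of Markov chains. Consequently, in stationary reversible environments with horizon $T$, every class has worst-case query complexity $\Theta(1)$, $\Theta(\sqrt T)$ or $T$, with no assumption on mixing. We also find the optimal dependence on the relaxation time and on the distance from reversibility, and extend the characterization to Massart noise.

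**Keywords:** Apprenticeship Learning, Reliable Learning, Active Learning, Star Number, Eluder Dimension, Records, Reversible Markov Chains

## 1. Introduction

Consider a rover that must brake whenever the slope exceeds an unknown limit. It may call an operator, and it must never guess. If the terrain grows a little steeper at every step, it has to call at every step. If it wanders, it needs help only on a slope that is steeper than every slope known to be safe, yet gentler than every slope known to be unsafe. The policy class is the same in both cases, and the dynamics decides whether the rover ever becomes autonomous.

Hanneke, Yang, Wang, and Song (2025) formalized such problems as *reliable active apprenticeship learning*. A learner follows one trajectory of length $T$ in a Markov decision process (MDP). In each state it either acts alone, or queries an oracle and follows the answer. In the realizable case the oracle answers according to an unknown policy $\pi^*$ from a known class $\Pi$. The learner is *reliable* if, in every environment, each action it takes alone agrees with $\pi^*$. They proved that the optimal worst-case number of queries is the smaller of $T$ and the eluder dimension.

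Their hard environment is a deterministic march through an eluder sequence. This leaves open what can be achieved under any other dynamics. The gap is large: with two actions, every infinite class has infinite eluder dimension (Hanneke, 2024), so for every infinite class the worst-case answer is $T$.

One might expect a separate theory for each combination of class and dynamics. We show that the two separate completely. The class determines which of three statistics of the trajectory is relevant, and the dynamics determines its value. In particular, the rover's problem is universal. Up to a constant factor, *every class with infinite eluder dimension either does no better than a lookup table, or behaves like a single threshold, simultaneously for all dynamics.*

### 1.1. Related Work

Reliable prediction goes back to Rivest and Sloan (1988). It also appears as perfect selective classification (El-Yaniv and Wiener, 2010) and KWIK learning (Li, Littman, Walsh, and Strehl, 2011). Its complexity was known at two extremes. For worst-case trajectories it is governed by the eluder dimension (Hanneke et al., 2025). For i.i.d. states it is governed by the star number (Hanneke and Yang, 2015; Hanneke, 2016). Goel, Hanneke, Moran, and Shetty (2023) and Montasser (2026) study a different intermediate model, in which adversarial points are injected into an i.i.d. stream and some mistakes are allowed.

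Li, Kamath, Foster, and Srebro (2022) showed by a Ramsey argument that a long eluder sequence contains a large star or a long threshold pattern. This yields the lower bound in the middle case of our trichotomy. The upper bound needs a converse, namely that a class of finite star number consists of *nothing but* boundedly many thresholds.

The closest earlier result is in graph theory. Atminas (2022) showed that a bipartite graph excluding a fixed induced matching and its bipartite complement splits into boundedly many parts, with nested neighborhoods between any two parts. The existence of some finite bound in our Theorem 4 follows from his theorem. We give a short self-contained proof, also based on layering, whose bound is optimal up to a logarithm in the exponent. Its inductive step uses an idea of Wagon (1980).

Records of symmetric random walks obey the universal $\sqrt T$ law of Sparre Andersen (1954); see Majumdar and Ziff (2008). Our bound for reversible chains is an operator form of the classical decomposition of a path at its maximum. It is an order-theoretic relative of the Varopoulos–Carne bound (Carne, 1985) and of Markov type (Ball, 1992).

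## 2. Summary of Main Results

**Notation:** Unless stated otherwise, $\Pi\subseteq\{0,1\}^{\mathcal S}$ and $|\Pi|\ge2$. A *dynamics* is a random sequence $Z=(Z_1,\dots,Z_T)$ in a countable set $\mathcal Z$. The main example is the state sequence of an MDP under the expert's actions, which a reliable learner reproduces exactly. We do not require $Z$ to be Markov. Policies read the state through a *feature map* $\phi:\mathcal Z\to\mathcal S$, and we write $s_t=\phi(Z_t)$.

Call $\pi\in\Pi$ a *witness* for round $t$ if $\pi(s_t)\ne\pi^*(s_t)$ and $\pi(s_i)=\pi^*(s_i)$ for all $i<t$. Let $N$ be the number of rounds that have a witness.

The algorithm $\mathbb A_{\rm CAL}$ of Cohn, Atlas, and Ladner (1994) queries when the policies consistent with its past answers disagree. It is reliable and queries in exactly these $N$ rounds. Conversely, every reliable learner queries in these rounds almost surely, even if it knows $\phi$ and the transitions. Indeed, as in Hanneke et al. (2025), the oracles $\pi$ and $\pi^*$ generate the same history up to that decision, and no action agrees with both.

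**Definition 1** *The* optimal query complexity *of $\Pi$ under the dynamics $Z$ is*
$$Q_\Pi(Z)=\sup_{\phi}\sup_{\pi^*\in\Pi}\mathbb E N .$$

**The Dimensions:** Consider $x_1,\dots,x_n\in\mathcal S$ and $\pi_0,\pi_1,\dots,\pi_n\in\Pi$ with $\pi_i(x_i)\ne\pi_0(x_i)$ for all $i\ge1$. They form an *eluder sequence* centered at $\pi_0$ if $\pi_i(x_j)=\pi_0(x_j)$ for all $j<i$. They form a *star* if this holds for all $j\ne i$. The *eluder dimension* $\mathfrak e$ and the *star number* $\mathfrak s$ are the respective suprema of $n$, over all centers. Clearly $\mathfrak s\le\mathfrak e$.

**Definition 2** *For $g:\mathcal Z\to\mathbb R$, round $t$ is a* $k$-record *of $g$ if fewer than $k$ rounds $i<t$ have $g(Z_i)\ge g(Z_t)$. A* record *is a $1$-record. Let $R_k(g)$ be the number of $k$-records, and define*
$$\mathrm{Rec}_k(Z)=\sup_g\mathbb E R_k(g),\qquad \mathrm{Rec}=\mathrm{Rec}_1,\qquad \mathrm{Range}(Z)=\mathbb E|\{Z_1,\dots,Z_T\}|.$$

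**The Realizable Case:** Our main result is the following. Write $K_{\mathfrak s}=4^{2\mathfrak s+1}(2\mathfrak s+1)!$.

**Theorem 3 (Trichotomy)** *For every class $\Pi$ and every dynamics $Z$:*

1. *If $\mathfrak e<\infty$, then $1\le Q_\Pi(Z)\le\mathfrak e$.*
2. *If $\mathfrak e=\infty$ and $\mathfrak s<\infty$, then $\mathrm{Rec}(Z)\le Q_\Pi(Z)\le K_{\mathfrak s}\,\mathrm{Rec}(Z)$.*
3. *If $\mathfrak s=\infty$, then $Q_\Pi(Z)=\mathrm{Range}(Z)$.*

*The upper bound in (2) holds whenever $\mathfrak s<\infty$.*

The substance is the upper bound in (2), which comes from a statement about matrices. Consider a finite $0/1$ matrix with rows $x\in X$, columns $f\in F$ and entries $f(x)$. A *matching* of size $n$ consists of rows $x_1,\dots,x_n$ and columns $f_1,\dots,f_n$ with $f_i(x_j)=1$ exactly when $i=j$. A *co-matching* is defined in the same way with $0$ in place of $1$. A *score* is a function $g:X\to\mathbb R$. It *explains* the entry $(x,f)$ if
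$$f(x')=1\quad\text{for every }x'\in X\text{ with }g(x')\ge g(x).$$

**Theorem 4** *If all matchings have size at most $p$ and all co-matchings have size at most $q$, then there are $4^{p+q}(p+q)!$ scores such that every entry equal to $1$ is explained by one of them.*

The exponential dependence cannot be avoided, even in Theorem 3.

**Theorem 5** *For every power of two $n\ge16$, there are a class $\Pi$ with $\mathfrak s=O(\log n)$ and a dynamics $Z$ with $T=n$ such that $Q_\Pi(Z)=n$ and $\mathrm{Rec}(Z)\le\log_2(n+1)+1$.*

**Markov Environments:** Theorem 3 reduces reliable learning to counting records. To count them, define the *irreversibility* of a dynamics by
$$H(Z)=\inf_{Z'}\mathrm{KL}\big(\mathrm{law}(Z)\,\|\,\mathrm{law}(Z')\big),$$
where $Z'$ ranges over stationary reversible Markov chains of length $T$ on $\mathcal Z$. Suppose $Z$ has initial law $P_0$ and kernel $P$, and $P'$ is reversible with respect to a distribution $\mu$. The chain rule gives
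$$H(Z)\le \mathrm{KL}(P_0\|\mu)+\sum_{t<T}\mathbb E\,\mathrm{KL}\big(P(Z_t,\cdot)\,\|\,P'(Z_t,\cdot)\big).$$
For instance, random walk on any connected graph with $m$ edges, from any vertex, has $H\le\ln(2m)$.

**Theorem 6** *Every dynamics satisfies*
$$\mathrm{Rec}_k(Z)\le60\sqrt{k\,(1+H(Z))\,T}.$$
*Conversely, for all $k$, $T$ and $H\ge0$, some Markov chain with $H(Z)\le H$ has $\mathrm{Rec}_k(Z)=\Omega\big(\min\{T,\sqrt{k(1+H)T}\}\big)$.*

A reversible chain has *relaxation time at most $\tau$* if its kernel has norm at most $1-1/\tau$ on mean-zero functions in $L^2(\mu)$.

**Theorem 7** *For $1\le\tau\le T$, the supremum of $\mathrm{Rec}(Z)$ over stationary reversible chains with relaxation time at most $\tau$ is $\Theta\big(\sqrt\tau\,(1+\ln(T/\tau))\big)$.*

Combining these theorems gives the following rates. In the last column, the supremum is approached by i.i.d. uniform states on a large set.

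**Corollary 8** *The supremum of $Q_\Pi(Z)$ over each family below is as follows, with constants depending only on $\Pi$.*

| Dynamics | $\mathfrak e<\infty$ | $\mathfrak s<\infty=\mathfrak e$ | $\mathfrak s=\infty$ |
|---|---|---|---|
| Stationary, reversible, relaxation time at most $\tau\le T$ | $\Theta(1)$ | $\Theta(\sqrt\tau\,(1+\ln(T/\tau)))$ | $T$ |
| Stationary, reversible | $\Theta(1)$ | $\Theta(\sqrt T)$ | $T$ |
| Irreversibility at most $H$ | $\Theta(1)$ | $\Theta(\min\{T,\sqrt{(1+H)T}\})$ | $T$ |

The i.i.d. rate $\log T$ is the case $\tau=1$, and the worst-case rate $T$ is the case $H\ge T$. All the rates are attained by $\mathbb A_{\rm CAL}$, which knows nothing about the dynamics.

**Massart Noise:** Now suppose each answer is correct with probability at least $(1+\Delta)/2$, independently given the states. For this part we assume that actions do not affect transitions, so that the oracle's errors do not change $Z$. A learner is *$\delta$-reliable* if, for every state sequence, every $\pi^*\in\Pi$ and every such oracle, with probability at least $1-\delta$ all its unqueried actions agree with $\pi^*$.

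**Theorem 9** *Suppose $\mathfrak s<\infty=\mathfrak e$, $0<\Delta\le1/2$ and $0<\delta\le1/16$. Let*
$$k_-=\Big\lceil\frac{\ln(1/\delta)}{16\Delta^2}\Big\rceil,\qquad k_+=\Big\lceil\frac2{\Delta^2}\ln\frac{(T+1)^{\mathfrak s+2}}{\delta}\Big\rceil .$$
*There is a $\delta$-reliable learner that, for every dynamics $Z$, makes at most $K_{\mathfrak s}\mathrm{Rec}_{k_+}(Z)+1$ expected queries. Conversely, for every $Z$ and $\varepsilon>0$, there are $\phi$, $\pi^*$ and an oracle for which every $\delta$-reliable learner makes at least $\frac14\mathrm{Rec}_{k_-}(Z)-\varepsilon$ expected queries.*

By Theorem 6, the optimal rate under irreversibility at most $H$ is therefore $\min\{T,\sqrt{(1+H)T}/\Delta\}$, up to logarithmic factors and a constant depending on $\mathfrak s$.

**Outline of the paper:** Section 3 proves Theorem 4. Section 4 proves Theorems 3 and 5. Section 5 treats Markov chains and Section 6 treats noise. Section 7 discusses limitations and open questions.

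## 3. Explaining a Class by Scores

For $X'\subseteq X$ and $F'\subseteq F$, let $\kappa(X',F')$ be the least number of scores on $X'$ that explain all the ones of that submatrix.

**Lemma 10** *Let $X_1,\dots,X_m\subseteq X$ be disjoint, and let $F_1,\dots,F_m\subseteq F$. Suppose that $f(x)=1$ whenever $x\in X_i$, $f\in F_j$ and $i>j$. Then $\max_i\kappa(X_i,F_i)$ scores on $X$ explain all the ones in $\bigcup_iX_i\times F_i$.*

**Proof** Rescale all scores to take values in $(0,1)$, and pad the lists to equal length. Given the $a$-th score $g_{i,a}$ of each block, set $g_a=i+g_{i,a}$ on $X_i$, and $g_a=0$ outside the blocks. Suppose $g_{i,a}$ explains $(x,f)$ within block $i$, and $g_a(x')\ge g_a(x)$. Then either $x'$ lies in a later block, or $x'\in X_i$ and $g_{i,a}(x')\ge g_{i,a}(x)$. In both cases $f(x')=1$. ∎

The case $m=1$ shows that $\kappa$ is subadditive when a matrix is covered by submatrices.

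**Proof of Theorem 4** We use induction on $n=p+q$. If $n=0$, the matrix has no entries. Let $n\ge1$ and $K=4^{n-1}(n-1)!$. Call a submatrix *reduced* if its matchings have size at most $p-1$, or its co-matchings have size at most $q-1$. By induction, a reduced submatrix has $\kappa\le K$.

*Layers.* Draw an arc $x\to f$ if $f(x)=1$, and an arc $f\to x$ if $f(x)=0$. We remove rows and columns in phases.

At the start of a phase, let $\Gamma(x)$ be the set of remaining columns with $f(x)=1$. Choose as the *root* a remaining row for which $\Gamma(x)$ is minimal under inclusion. Run breadth-first search from the root among the remaining rows and columns. Its layers alternate between rows and columns; if the last one consists of rows, append an empty layer of columns. Remove everything that was reached, and repeat until no rows remain. Any column left at the end is identically zero, and can be ignored.

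List the layers of all phases in order as $X_1,F_1,X_2,F_2,\dots$. No arc skips forward over a layer, and no arc enters a later phase. Hence for $x\in X_i$ and $f\in F_j$,
$$f(x)=0\ \text{ if } i<j,\qquad\qquad f(x)=1\ \text{ if } i\ge j+2. \tag{1}$$
We claim that each block $X_i\times F_i$ and $X_{i+1}\times F_i$ has $\kappa\le nK$. This is clear if its set of rows is a single root. Three cases remain.

*Case 1: the block $X_i\times F_i$, where $X_i$ is not a root.* Every $x\in X_i$ has some $f'\in F_{i-1}$ with $f'(x)=0$. Take a minimal set of columns $f'$ that serves all of $X_i$. By minimality, each chosen column serves a row that no other chosen column serves. These pairs form a co-matching, so at most $q$ columns are chosen.

For each chosen $f'$, pick $x'\in X_{i-1}$ with $f'(x')=1$. By (1), $f(x')=0$ for all $f\in F_i$. So the pair $(x',f')$ extends every matching in
$$\{x\in X_i:f'(x)=0\}\times F_i .$$
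Thus at most $q$ reduced submatrices cover the block.

*Case 2: the block $X_{i+1}\times F_i$, where neither $X_i$ nor $X_{i+1}$ is a root.* Every $f\in F_i$ has some $x'\in X_i$ with $f(x')=1$. A minimal set of rows $x'$ serving all of $F_i$ yields a matching, so it has size at most $p$.

For each chosen $x'$, pick $f'\in F_{i-1}$ with $f'(x')=0$. By (1), $f'(x)=1$ for all $x\in X_{i+1}$. So $(x',f')$ extends every co-matching in
$$X_{i+1}\times\{f\in F_i:f(x')=1\}.$$
Thus at most $p$ reduced submatrices cover the block.

*Case 3: the block $X_{i+1}\times F_i$, where $X_i=\{x'\}$ is a root and $X_{i+1}$ is not.* Here $F_i=\Gamma(x')$. Every $x\in X_{i+1}$ has a zero in some column of $\Gamma(x')$. By the choice of the root, $\Gamma(x)\not\subseteq\Gamma(x')$. So some column $f'$ has $f'(x)=1$ and $f'(x')=0$.

A minimal set of such columns serving all of $X_{i+1}$ yields a matching, so it has size at most $p$. For each chosen $f'$, the pair $(x',f')$ extends every co-matching in
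$$\{x\in X_{i+1}:f'(x)=1\}\times F_i .$$
Again at most $p$ reduced submatrices cover the block. This proves the claim.

*Merging.* By (1), the single score equal to $i$ on $X_i$ explains all entries with $i\ge j+2$. Also by (1), Lemma 10 applies to each of three families:

- the blocks $X_i\times F_i$ with $i$ odd;
- the blocks $X_i\times F_i$ with $i$ even;
- all the blocks $X_{i+1}\times F_i$.

The total number of scores is at most $1+3nK\le4nK=4^nn!$. ∎

## 4. Realizable Case

Fix $\pi^*$, $\phi$ and a finite set $W\subseteq\mathcal Z$. The *disagreement matrix* has rows $z\in W$. Its columns are the finitely many functions $z\mapsto\mathbb 1[\pi(\phi(z))\ne\pi^*(\phi(z))]$, for $\pi\in\Pi$.

**Lemma 11** *If $\mathfrak s<\infty$, there are $K_{\mathfrak s}$ scores on $W$ with the following property. Suppose the trajectory stays in $W$, and some $\pi\in\Pi$ disagrees with $\pi^*$ in round $t$ and in fewer than $k$ earlier rounds. Then $t$ is a $k$-record of one of the scores.*

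**Proof** A matching is a star centered at $\pi^*$, so it has size at most $\mathfrak s$. Consider a co-matching with states $x_1,\dots,x_q$ and policies $\pi_1,\dots,\pi_q$. Since there are two actions, for $i,j<q$ we have $\pi_i(x_j)\ne\pi_q(x_j)$ exactly when $i=j$. This is a star centered at $\pi_q$, so $q\le\mathfrak s+1$.

Theorem 4 now supplies $K_{\mathfrak s}$ scores. Let $g$ explain the entry $(Z_t,\pi)$. In every earlier round $i$ with $g(Z_i)\ge g(Z_t)$, the policy $\pi$ disagrees with $\pi^*$. There are fewer than $k$ such rounds. ∎

**Lemma 12** *Suppose $\mathfrak s<\infty=\mathfrak e$. For every $g$ and every finite $W$, there are $\phi$ and $\pi^*$ with the following property. If the trajectory stays in $W$ and $t$ is a $k$-record of $g$, then some $\pi\in\Pi$ disagrees with $\pi^*$ in round $t$ and in fewer than $k$ earlier rounds.*

**Proof** Let $n=|W|$. Take an eluder sequence of length $nK_{\mathfrak s}$, and let $\pi^*$ be its center. Apply Theorem 4 to its disagreement matrix. Some score $h$ explains $n$ of the diagonal entries. Relabel these in order as $(x_1,\pi_1),\dots,(x_n,\pi_n)$.

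For $i<j$, the policy $\pi_j$ agrees with $\pi^*$ at $x_i$. This forces $h(x_i)<h(x_j)$, and hence $\pi_i$ disagrees with $\pi^*$ at $x_j$. Therefore $\pi_i(x_j)\ne\pi^*(x_j)$ exactly when $j\ge i$.

List $W$ as $z_1,\dots,z_n$ with $g$ nondecreasing, and set $\phi(z_i)=x_i$. Define $\phi$ arbitrarily elsewhere. If $Z_t=z_i$ is a $k$-record, then $\pi_i$ has the required property. ∎

**Proof of Theorem 3** The rounds that have a witness form an eluder sequence, so $N\le\mathfrak e$. Mapping all of $\mathcal Z$ to one state on which two policies differ gives $N=1$. This proves (1).

For the other parts, choose a finite $W$ that contains the trajectory with probability at least $1-\varepsilon/T$. Lemma 11 with $k=1$ gives $\mathbb EN\le K_{\mathfrak s}\mathrm{Rec}(Z)+\varepsilon$ for all $\phi$ and $\pi^*$. For every $g$, Lemma 12 gives $\phi$ and $\pi^*$ with $\mathbb EN\ge\mathbb ER_1(g)-\varepsilon$. Letting $\varepsilon\to0$ proves (2).

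A repeated state has no witness, so $Q_\Pi(Z)\le\mathrm{Range}(Z)$ always. If $\mathfrak s=\infty$, map $W$ injectively into a star and let $\pi^*$ be its center. On trajectories that stay in $W$, every first visit has a witness. Hence $\mathbb EN\ge\mathrm{Range}(Z)-\varepsilon$, which proves (3). ∎

**Proof of Theorem 5** Let $\mathcal Z=\mathcal S=\mathbb F_n^3$. This space has $M$ affine lines, where $n^4\le M\le2n^4$. We fix an ordering of each line, and let $Z$ traverse a uniformly random line in its order.

*The orderings.* Choose them independently and uniformly, as in Nešetřil and Rödl (1978). Breaking ties does not destroy records, so it suffices to consider the $(n^3)!$ strict orders $g$. For fixed $g$, the record indicators along one line are independent with means $1,1/2,\dots,1/n$. Their sum $R$ therefore satisfies $\mathbb E2^R=n+1$.

By Markov's inequality, the average of $R$ over all lines exceeds $\log_2(n+1)+1$ with probability at most $2^{-M}$. Since $(n^3)!\le2^{3n^3\log_2n}<2^M$, some choice of orderings has $\mathrm{Rec}(Z)\le\log_2(n+1)+1$. Fix it.

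*The class.* Include $\pi^*\equiv0$. For each line and each $t\le n$, include a policy that is $0$ on the first $t-1$ points of the line (its *prefix*) and $1$ on the $t$-th point. Its other values are independent fair bits. With $\phi$ the identity, every round has a witness, so $Q_\Pi(Z)=n$.

Suppose there is a star of size $2m+1$, where $m\ge4$. Discard the index whose policy is $\pi^*$, if there is one, and keep $m$ indices on which the center takes the same value. This gives a matching or co-matching of size $m$ in the matrix of values of the random policies.

Fix the $m$ rows and columns, and suppose that their prescribed entries are compatible with the pattern. We claim that at least $m(m-1)/12$ off-diagonal entries are random.

For a co-matching this holds because each policy has only one prescribed $1$. For a matching, take any four indices. If all twelve off-diagonal entries were prescribed, each of the four prefixes would contain three of the four points and omit its own. Two such prefixes share two points, so they lie on the same line and are nested. But each omits a point of the other, a contradiction. Averaging over sets of four indices proves the claim.

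Hence a star of size $2m+1$ exists with probability at most $2(2n^8)^m\,2^{-m(m-1)/12}$. This is less than $1$ for some $m=O(\log n)$. ∎

## 5. Records in Markov Environments

In this section we index time from $0$.

**Lemma 13** *Let $R$ be the number of records of $g$ among $T$ consecutive states of a stationary reversible chain. For $0<\theta\le1/4$,*
$$\mathbb Ee^{\theta R}\le2e^{6\theta^2T}.$$

**Proof** Let $\mu$ be the stationary law. For $d\ge0$, define an operator on $L^2(\mu)$ by
$$(U_d\psi)(z)=\mathbb E\big[\psi(Z_d)\,\mathbb 1[g(Z_i)<g(z)\text{ for }1\le i\le d]\ \big|\ Z_0=z\big].$$
Given the present state, the past and the future of the chain are independent and have the same law. Thus, for $\psi\ge0$,
$$\langle U_i\psi,U_j\psi\rangle=\mathbb E\big[\psi(Z_0)\psi(Z_{i+j})\,\mathbb 1[i\text{ is the unique maximizer of }g(Z_t)\text{ on }0\le t\le i+j]\big].$$
For fixed $i+j$ these events are disjoint, so the corresponding terms sum to at most $\|\psi\|^2$. For $0<\rho<1$, the operator $U=\sum_d\rho^dU_d$ has a nonnegative kernel, and we conclude that
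$$\|U\|^2\le\sum_{n\ge0}\rho^n=\frac1{1-\rho}. \tag{2}$$

By time reversal, $R$ has the law of the number of times $t$ with $g(Z_t)>g(Z_i)$ for all $t<i\le T-1$. For $m\ge1$, there are at least $R^m/m!$ tuples $t_1\le\dots\le t_m$ of such times. A tuple is determined by its gaps $d_a=t_{a+1}-t_a$, where $t_{m+1}=T-1$. By the Markov property, a given tuple occurs with probability at most $\langle1,U_{d_1}\cdots U_{d_m}1\rangle$. The gaps sum to less than $T$, so (2) gives
$$\frac{\mathbb ER^m}{m!}\le\rho^{-T}\langle1,U^m1\rangle\le\rho^{-T}(1-\rho)^{-m/2}.$$
Take $\rho=1-4\theta^2$, multiply by $\theta^m$, and sum over $m\ge0$. The result is $\mathbb Ee^{\theta R}\le2\rho^{-T}\le2e^{6\theta^2T}$. ∎

**Proof of Theorem 6** For the upper bound we may assume $k(1+H(Z))\le T$. Let $T'=\lceil2T/k\rceil$, so that $T'\le3T/k$.

First take a stationary reversible chain with kernel $P$, extended to all times. Keep each time independently with probability $1/k$. The kept states form a stationary reversible chain, since its kernel is a mixture of powers of $P$. Let $R'$ count the records of $g$ among its first $T'$ states.

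Condition on the original trajectory, and let $t<T$ be a $k$-record. With probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$, time $t$ is kept and every earlier time with at least as large a value of $g$ is dropped. Given this, Markov's inequality shows that fewer than $2T/k$ earlier times are kept with probability at least $1/2$. In that event $t$ is counted in $R'$. So the conditional expectation of $R'$ is at least $R_k(g)/(6k)$. By Jensen's inequality and Lemma 13,
$$\ln\mathbb E\exp\big(\theta R_k(g)/(6k)\big)\le\ln2+6\theta^2T' .$$

Now let $Z$ be arbitrary. We use the Donsker–Varadhan inequality, $\mathbb E_\nu Y\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^Y$, and take the infimum over reversible chains. It gives
$$\mathbb ER_k(g)\le6k\Big(\frac{1+H(Z)}\theta+6\theta T'\Big).$$
With $\theta=\frac14\sqrt{(1+H(Z))/T'}\le\frac14$, the right side equals $33k\sqrt{(1+H(Z))T'}$. This is at most $60\sqrt{k(1+H(Z))T}$.

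For the lower bound, a constant chain suffices if $T<4k$. Otherwise, start uniformly on the cycle $\{1,\dots,4T\}$ and let $g$ be the position. At each step, move with probability $1/(2k)$. A move goes up with probability $(1+\beta)/2$ and down otherwise, where $\beta=\min\{1,\sqrt{kH/T}\}$. The divergence from the stationary reversible chain with $\beta=0$ is at most $T\beta^2/(2k)\le H$.

With probability $1/2$ the walk starts in $(T,3T]$, and then it cannot wrap around. The number of moves in the first $\lfloor T/2\rfloor$ steps is binomial, with mean at least $1$ and of order $T/k$. So the expected number of new maxima in those steps is $\Omega(\sqrt{T/k}+\beta T/k)$. After each new maximum, the walk stays put for $k-1$ further steps with probability at least $1/2$, which produces $k$ rounds that are $k$-records. Hence $\mathrm{Rec}_k(Z)=\Omega(\sqrt{kT}+\beta T)$, as required. ∎

**Proof of Theorem 7** Attach an independent uniform variable $\xi\in(0,1)$ to the state at each time. The enlarged chain is reversible with relaxation time at most $\tau$. The function
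$$G(z,\xi)=\mu\{g>g(z)\}+\xi\,\mu\{g=g(z)\}$$
is uniform on $(0,1)$, and each record of $g$ is a strict new minimum of $G$. Let $u_t$ be the conditional probability, given the present state, that the next $t$ values of $G$ all exceed the present one. By reversibility, $\mathbb ER_1(g)\le\sum_{t<T}\mathbb Eu_t$.

Let $0\le a\le1$. For $\psi\ge0$ supported on $\{G>a\}$,
$$\langle\psi,P\psi\rangle\le(1-1/\tau)\|\psi\|^2+(\mathbb E\psi)^2/\tau\le(1-a/\tau)\|\psi\|^2 .$$
The restriction of $P$ to $\{G>a\}$ is self-adjoint with a nonnegative kernel, so its norm is at most $1-a/\tau$. Thus the chain stays in this set during times $0,\dots,t$ with probability at most $e^{-at/\tau}$. Splitting this event according to the time of the minimum gives
$$(t+1)\,\mathbb E[u_t^2\,\mathbb 1[G>a]]\le\sum_{i+j=t}\mathbb E[u_iu_j\,\mathbb 1[G>a]]\le e^{-at/\tau}.$$
Taking $a=0$ yields $\mathbb Eu_t\le(t+1)^{-1/2}$. For $t\ge\tau$, split the range of $G$ into intervals of length $\tau/t$ and apply Cauchy–Schwarz on each:
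$$\mathbb Eu_t\le\sum_{i\ge0}\sqrt{\frac\tau t\cdot\frac{e^{-i}}t}\le\frac{3\sqrt\tau}t .$$
Summing the first bound over $t<\tau$ and the second over $t\ge\tau$ proves the upper bound.

For the lower bound, use a cycle whose length tends to infinity, with a uniform start and $g$ the position. At each step, jump to a uniform position with probability $1/\tau$, and otherwise take a simple random walk step. The relaxation time is at most $\tau$.

The jumps divide time into epochs. In the limit, the $i$-th epoch lies entirely above all earlier ones with probability $1/i$, independently of the epoch lengths and the steps. For $i\le1+T/(4\tau)$, it starts by time $T/2$ with probability at least $1/2$. It then has $\Omega(\sqrt\tau)$ internal records before time $T$, in expectation. Summing over $i$ completes the proof. ∎

## 6. Massart Noise

We use a standard elimination rule, with $k=k_+$.

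---

Algorithm $\mathbb A_k$:
Initialize $V=\Pi$. For each round $t=1,\dots,T$:

1. If $\{\pi(s_t):\pi\in V\}$ has exactly one element, take that action.
2. Otherwise query. Then remove from $V$ every $\pi$ for which some $\pi'\in V$ differs from $\pi$ in at least $k$ queried rounds and matches a strict majority of the answers in those rounds.

---

**Proof of Theorem 9** Fix the state sequence and draw answers for all rounds in advance. The VC dimension is at most $\mathfrak s$, so by Sauer's lemma $\Pi$ has at most $(T+1)^{\mathfrak s}$ patterns on this sequence.

For each pattern and each $n\ge k$, consider the first $n$ rounds in which it differs from $\pi^*$, if there are that many. By Hoeffding's inequality, $\pi^*$ matches a strict majority of these answers except with probability $e^{-n\Delta^2/2}$. By a union bound, all these events hold with probability at least $1-\delta/T$.

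Suppose they hold. As long as $\pi^*\in V$, every disagreement between $\pi^*$ and a surviving policy is queried. By induction, $\pi^*$ is never removed, and every other policy is removed by its $k$-th disagreement with $\pi^*$. So the learner is $\delta$-reliable. Moreover, in each queried round some policy disagrees with $\pi^*$ after fewer than $k$ earlier disagreements. Lemma 11, with $W$ increasing to $\mathcal Z$, bounds the expected number of such rounds by $K_{\mathfrak s}\mathrm{Rec}_k(Z)$. The failure event contributes at most $1$.

For the lower bound, let $k=k_-$. Choose $g$ and a finite $W$, take $\phi$ and $\pi^*$ from Lemma 12, and let each answer be correct with probability exactly $(1+\Delta)/2$. Fix a trajectory in $W$ and a $k$-record $t$, and let $\pi$ be the policy given by the lemma. The laws of the answers before round $t$ under $\pi^*$ and under $\pi$ have divergence at most
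$$(k-1)\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le4(k-1)\Delta^2<\tfrac14\ln(1/\delta).$$

Let $E$ be the event that the learner takes action $\pi^*(s_t)$ in round $t$ without querying. Under $\pi$ it has probability at most $\delta$. If it had probability at least $1/2$ under $\pi^*$, the divergence would be at least $\frac12\ln(1/\delta)-\ln2\ge\frac14\ln(1/\delta)$, a contradiction.

Hence under $\pi^*$ the learner queries in round $t$ with probability at least $1/2-\delta\ge1/4$. Sum over the $k$-records and average over trajectories. Choosing $g$ nearly optimal and $W$ large enough finishes the proof. ∎

## 7. Conclusions and Future Directions

With two actions, the eluder dimension and the star number sort all policy classes into three types, and the type determines the query complexity under every dynamics. Three questions remain.

The first concerns more actions. Theorem 4 bounds queries by records for any action set, provided the disagreement matrices have bounded matchings and co-matchings. With unboundedly many actions, the star number alone does not suffice. In the proof of Theorem 5, let each policy other than $\pi^*$ take an action private to it everywhere outside its prefix. The four-point argument then gives $\mathfrak s\le3$, while the gap between queries and records is unchanged. We do not know whether Theorem 3 holds for every fixed finite action set.

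The second concerns the constant. The dynamics in Theorem 5 is not Markov, and the best dependence on $\mathfrak s$ for Markov chains may be smaller than exponential.

The third concerns noise. Theorem 9 assumes that the oracle's errors do not affect later states. Otherwise the trajectory depends on when the learner queries, and our argument does not apply.

## References

- A. Atminas. Classes of graphs without star forests and related graphs. *Discrete Mathematics*, 2022.
- K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 1992.
- T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 1985.
- D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.
- R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.
- S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
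- S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.
- S. Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*, 2024.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- S. Hanneke, L. Yang, G. Wang, and Y. Song. Reliable active apprenticeship learning. *ALT*, 2025.
- G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.
- L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl. Knows what it knows: A framework for self-aware learning. *Machine Learning*, 2011.
- S. N. Majumdar and R. M. Ziff. Universal record statistics of random walks and Lévy flights. *Physical Review Letters*, 2008.
- O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.
- J. Nešetřil and V. Rödl. On a probabilistic graph-theoretical method. *Proceedings of the AMS*, 1978.
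- R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
- E. Sparre Andersen. On the fluctuations of sums of random variables II. *Mathematica Scandinavica*, 1954.
- S. Wagon. A bound on the chromatic number of graphs without certain induced subgraphs. *Journal of Combinatorial Theory, Series B*, 1980.
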